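# Rank Selection Learning for Combinatorial Optimization: Traps, Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection learning (PBIL) is commonly understood as a gradient method on Bernoulli distributions which does at least as well as a hill climber. We study the differential equation that it follows when it ranks a sample of fixed size, and find that this picture fails. We first determine the selection rules for which the equation can have a trapping region inside the box of probability vectors: they are exactly those whose weight polynomial is not concave, such as selecting the best of $N\ge3$ strings. For each of these rules we construct injective unimodal functions of $n$ bits which a hill climber solves in $O(n\log n)$ steps, whereas PBIL needs exponential time for every learning rate below $n^{-3}$. Next, for every rule with rational weights, we embed every rational polynomial differential equation exactly in the dynamics, up to a change of time. We finally prove that no algorithm can decide whether the solution started from the uniform distribution converges to the global optimum.

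## 1 Introduction

Population-Based Incremental Learning (PBIL) from Baluja and Caruana [4] and the compact genetic algorithm (cGA) from Harik, Lobo and Goldberg [10] sample a few binary strings and move a probability vector towards the best ones. Berny [5] derived selection learning from a gradient system and analyzed the stability of its vertices. He concluded that such algorithms do as well as hill climbing, and asked for a geometric or algebraic criterion of convergence to the global optimum.

Later work has supported this view. González, Lozano and Larrañaga [8] identified the stable vertices of PBIL with the local optima, and inferred global convergence on unimodal functions. Rastegar and Hariri [19] stated that the equation of the cGA converges to a local optimum of every injective function, with a proof which assumes that the vector field has a potential. Ollivier, Arnold, Auger and Hansen [17] stressed that ranking makes the criterion depend on time. For truncation selection in an infinite population they still obtained a monotone quantity, a quantile of the fitness (see also [2]). In the other direction, Lehre and Nguyen [15] proved an exponential lower bound on a deceptive function, but it disappears when the sampling noise is reduced [7].

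In this paper, we show that ranking a sample of fixed size destroys the gradient structure. For the resulting system, the comparison with hill climbing is false, and no computable criterion of convergence exists. Our lower bound becomes stronger when the sampling noise is reduced.

Universality is known for competing species [20] and, together with undecidability, for replicator dynamics in games [3, 12]. Those constructions choose the interaction terms or the payoff matrices freely. Here all the bits serve the same objective, and the only freedom is one ordering of the strings.

Section 2 computes the vector field and its divergence, which excludes traps for concave rules. Section 3 builds traps on unimodal functions for all other rules. Section 4 simulates polynomial differential equations, and Section 5 deduces undecidability. Section 6 discusses the scope of the results.

## 2 Statistical Framework

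### 2.1 Algorithms and Notations

Let $S=\{0,1\}^n$, $\Delta=[0,1]^n$ and $\Omega=(0,1)^n$. For $v\in\Delta$, let $\mu_v$ be the distribution of independent bits with means $v_i$. On $\Omega$ we also use the coordinates $\theta_i=\log(v_i/(1-v_i))$. The *center* is the point $(1/2,\dots,1/2)$. The function to maximize is $f:S\to\mathbf R$, and $U$ is its set of global maxima.

A *rule* consists of an integer $N\ge2$ and weights $\omega_1\ge\dots\ge\omega_N\ge0$ of sum 1, not all equal. At each iteration, PBIL draws $N$ independent strings from $\mu_v$. It sorts them as $x^{(1)},\dots,x^{(N)}$ from best to worst, breaking ties uniformly at random, and sets

$$v\leftarrow v+\alpha\sum_{k=1}^N\omega_k\,(x^{(k)}-v),\qquad 0<\alpha<1. \tag{1}$$

Let $\alpha\varphi(v)$ be the expected increment. The *mean field system* is $v'=\varphi(v)$. The algorithm obtained in [5, Section 3.2] selects the best of $N$, that is $\omega_1=1$. The mean field of the cGA is twice that of the best of two.

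The *weight polynomial* of the rule is

$$w(u)=N\sum_{k=1}^N\omega_k\binom{N-1}{k-1}(1-u)^{k-1}u^{N-k}.$$

Its derivative

$$w'(u)=N(N-1)\sum_{k=1}^{N-1}(\omega_k-\omega_{k+1})\binom{N-2}{k-1}(1-u)^{k-1}u^{N-1-k}$$

is positive on $(0,1)$. For $N=2$, $w$ is affine. If the two worst strings have weight zero, then $w'(0)=0$ and $w$ is not concave. We write

$$W(a,b)=\int_0^1w\big((1-t)a+tb\big)\,dt .$$

The rule is fixed throughout, and constants may depend on it.

### 2.2 The Mean Field

Our theorems concern ordinary functions, but the proofs go through *noisy functions*. A noisy function assigns a law $P_x$ on $\mathbf R$ to each string, and each evaluation is an independent draw. Put $P_v=\sum_x\mu_v(x)P_x$. This is affine in each $v_i$, so $\partial_iP_v$ is the difference of its values at $v_i=1$ and $v_i=0$. Let

$$W_v(z)=W\big(P_v(-\infty,z),\,P_v(-\infty,z]\big).$$

The following formula is a version of those in [1, 17].

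**Lemma 1.** *We have $\varphi_i=v_i(1-v_i)g_i$, and hence $\theta_i'=g_i$, where $g_i(v)=\int W_v\,d(\partial_iP_v)$.*

*Proof.* To a sample $x$ with value $Z$, attach $Q=P_v(-\infty,Z)+\zeta P_v\{Z\}$, where $\zeta$ is independent and uniform on $[0,1]$. Then $Q$ is uniform, and sorting by $Q$ is sorting by value with random ties. Given $Q=u$, the expected weight of the sample is $w(u)/N$. Therefore

$$\varphi(v)=\boldsymbol E\big(w(Q)(x-v)\big)=\boldsymbol E\big(W_v(Z)(x-v)\big).$$

We conclude with $(x_i-v_i)\mu_v(x)=v_i(1-v_i)\partial_i\mu_v(x)$. ∎

**Lemma 2.** *Suppose that the distribution functions of $P_v$ for two noisy functions differ by at most $\epsilon$, and that this also holds when $v_i$ is replaced by 0 or 1. Then the two values of $g_i(v)$ differ by $O(\epsilon)$.*

*Proof.* The two functions $W_v$ differ by at most $\epsilon\max w'$, and $\partial_iP_v$ has total variation at most 2. It remains to change the measure. The upper level sets of a monotone function are half-lines. Its integrals against two laws thus differ by at most its oscillation times the uniform distance of the distribution functions. Apply this to $W_v$. ∎

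When the values are $1,\dots,K$, we call $F_k=P_v(-\infty,k]$ the *thresholds*. Lemma 1 then says that $\sum_ig_i\,dv_i$ is the differential form

$$\Gamma[F]=\sum_{k=1}^KW(F_{k-1},F_k)\,d(F_k-F_{k-1}). \tag{2}$$

### 2.3 Concave Rules

A *trap* is a nonempty compact set $T\subset\Omega$ which the flow maps into the interior of $T$ at all positive times. The trace argument of [5, Section 5] relies on $\partial_ig_i=0$. With ranking, this derivative is governed by the curvature of $w$.

**Theorem 1.** *If $w$ is concave, the mean field system has no trap, whatever the function $f$.*

*Proof.* We may assume that the values taken by $f$ are $1,\dots,K$. Fix $v\in\Omega$ and $i$. Let $D$ be the function on $[0,1]$ which equals $\partial_iF_k$ at $F_k$ and is affine between consecutive thresholds. Then $D(0)=D(1)=0$, and

$$\partial_iW(F_{k-1},F_k)=\frac1{F_k-F_{k-1}}\int_{F_{k-1}}^{F_k}w'D\,du .$$

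Since $\partial_i^2F_k=0$, we obtain from (2)

$$\partial_ig_i=\int_0^1w'DD'\,du=-\frac12\int_0^1w''D^2\,du\ \ge0 .$$

In the coordinates $\theta$, the divergence is $\sum_iv_i(1-v_i)\partial_ig_i\ge0$, so the flow does not decrease volume. But the image of a trap at time 1 is a compact subset of its interior, and has a smaller volume. ∎

## 3 Stability Analysis of Traps

### 3.1 Statement and Notations

We now prove a strong converse, in which the motion inside the trap is prescribed. Let $\psi$ be a smooth function on $[0,1]^d$, negative at the center, such that $\mathcal B=\{\psi\le0\}$ lies in $(0,1)^d$. Let $V$ be a smooth vector field with $\nabla\psi\cdot V<0$ on $\{\psi=0\}$. We split $n=dm$ bits into $d$ blocks of size $m$, and write $s_j$ for the average of $v_i$ over block $j$.

The *hill climber* flips one uniformly chosen bit and keeps the result if it is better.

**Theorem 2.** *Suppose that $w$ is not concave, and let $\epsilon>0$. There exist $\gamma,c,c'>0$ such that, for every large $m$, some positive injective function $f$ of $n=dm$ bits has the following properties.*

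1. *Its only local maximum is $(1,\dots,1)$. From any string, the hill climber reaches it in $O(n\log n)$ expected steps.*
2. *The mean field system has a trap $T$ containing the center in its interior. On $T$ we have $s\in\mathcal B$ and $|(m/\gamma)s'-V(s)|\le\epsilon$.*
3. *If $\alpha\le cn^{-2}$, algorithm (1) started at the center leaves $T$ within $t$ iterations with probability at most $n^2t\exp(-c/(\alpha n^2))$. If $\alpha\le n^{-3}$, it samples the optimum within $e^{c'n}$ iterations with probability at most $e^{-c'n}$.*

Thus **a rule admits a trap if and only if its weight polynomial is not concave**. If we take for $\mathcal B$ an annulus on which $V$ does not vanish, and $\epsilon$ small, then no solution in $T$ converges at all.

The proof occupies the rest of the section. Fix $\delta>0$ with $\mathcal B\subset[2\delta,1-2\delta]^d$. Choose $r_0>0$ such that $\psi<-r_0$ at the center and $\nabla\psi\cdot V<0$ on $\{-r_0\le\psi\le0\}$. After decreasing $\epsilon$, we may assume

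$$\nabla\psi\cdot V+\epsilon|\nabla\psi|<0\quad\text{on }\{-r_0\le\psi\le0\}. \tag{3}$$

No constant below depends on $m$.

### 3.2 A Smooth Model

We look for a family $F(u,s)$ of distribution functions on $[0,1]$, polynomial in $s$, with density $F_u$. Put

$$G_j(s)=\int_0^1w(F)\,\partial_jF_u\,du,\qquad H_j(s)=\int_0^1w(F)\,\partial_j^2F_u\,du .$$

The functions $G_j$ will drive the block averages, and $H_j$ will pull together the coordinates of block $j$. An integration by parts gives

$$H_j=\partial_jG_j+\frac12\int_0^1w''(F)\,(\partial_jF)^2F_u\,du . \tag{4}$$

Take disjoint open intervals $I_1,\dots,I_d\subset(0,1)$ on which $w''>0$. There are smooth functions $a_j,b_j$ with compact support in $I_j$ such that

$$\int w'a_j=\int w'b_j=0,\qquad\int w'(b_ja_j'-a_jb_j')=1 .$$

Indeed, choose any $a_j\ne0$ with $\int w'a_j=0$. The last integral is $\int b_j(2w'a_j'+w''a_j)$. If it vanished for all $b_j$ with $\int w'b_j=0$, then $2w'a_j'+w''a_j$ would be a constant multiple of $w'$ on $I_j$. The constant would be zero because $a_j$ has compact support. Then $(w'a_j^2)'=0$, which forces $a_j=0$.

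Choose polynomials $\eta_j$ such that the field with components $s_j(1-s_j)\eta_j$ is within $\epsilon/4$ of $V$ on $\mathcal B$. Choose a smooth $q$ with compact support in $(0,1)$ and $\int w'q=1$. For $\Lambda,\tau>0$, set

$$\Phi(u,s)=\sum_j\big(\Lambda s_j\,a_j(u)+\Lambda^{-1}\eta_j(s)\,b_j(u)\big),$$

$$\Psi(s)=\sum_j\Big(\frac{\Lambda^2s_j^2}2\int w'a_ja_j'+\frac{\eta_j^2}{2\Lambda^2}\int w'b_jb_j'+s_j\eta_j\int w'a_jb_j'\Big),$$

$$F(u,s)=u+\tau\Phi(u,s)+\tau^2\Psi(s)q(u).$$

We expand $\sum_jG_j\,ds_j$ in powers of $\tau$, with differentials taken in $s$. The coefficient of $\tau$ is $-\int w'\,d\Phi\,du=0$. That of $\tau^2$ is

$$\int w'\,\Phi\,d\Phi_u\,du-d\Psi=\sum_j\eta_j\,ds_j .$$

All these quantities are polynomials in $(\tau,s)$. With (4) we get, uniformly on $[0,1]^d$,

$$G_j=\tau^2\eta_j+O(\tau^3),\qquad H_j=\tau^2\Big(\partial_j\eta_j+\frac12\int w''(\partial_j\Phi)^2\Big)+O(\tau^3).$$

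As $\Lambda\to\infty$, the last integral is $\Lambda^2\int w''a_j^2+O(1)$. We fix $\Lambda$ so that the coefficient of $\tau^2$ in every $H_j$ is positive on $[0,1]^d$. For small $\tau$ and $\gamma=\tau^2$, we then have

$$H_j>0,\qquad\Big|\gamma^{-1}\big(s_j(1-s_j)G_j\big)_j-V\Big|\le\epsilon/2\quad\text{on }\mathcal B. \tag{5}$$

### 3.3 From Blocks to Bits

For a polynomial $p(s)$, define $\hat p(v)$ by replacing $s_j^k$ with the average of all products of $k$ distinct coordinates of block $j$. It is affine in each coordinate, so $\hat p(v)=\sum_x\mu_v(x)\hat p(x)$. Let $i\ne i'$ lie in block $j$. Comparing sampling with and without replacement, we have, uniformly on $\Delta$ and up to errors $O(1/m)$,

$$\hat p\approx p(s),\qquad m\,\partial_i\hat p\approx\partial_jp(s),\qquad m^2\partial_i\partial_{i'}\hat p\approx\partial_j^2p(s).$$

Symmetry in $v_i$ and $v_{i'}$ gives the exact identity

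$$\partial_i\hat p-\partial_{i'}\hat p=-(v_i-v_{i'})\,\partial_i\partial_{i'}\hat p .$$

The transformed monomials take values in $[0,1]$. We can therefore fix $\tau$, independently of $m$, so that (5) holds and $\hat F(\cdot,x)$ is a distribution function with density in $[1/2,2]$ for every string $x$.

Choose $k$ with $n/4<2^k\le n/2$, and put $\vartheta=2^{-k}$. The above relations show that

$$\bar g_i(v)=(1-\vartheta)\int_0^1w\big((1-\vartheta)\hat F\big)\,\partial_i\hat F_u\,du$$

satisfies

$$\bar g_i=\frac{G_j(s)}m+O(m^{-2}),\qquad\bar g_i-\bar g_{i'}=-(v_i-v_{i'})\frac{H_j(s)}{m^2}+O(m^{-3}). \tag{6}$$

### 3.4 A Unimodal Function

We add a route to the optimum which is adjacent to every string, but too thin to influence PBIL. Let $\mathcal C$ be the set of strings whose first $2^k-1$ bits form a word of the Hamming code. We use two classical facts. Every word is within distance 1 of a codeword, and the $2^k-1$ nonzero words of the dual code have weight $2^{k-1}$.

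Let $\ell(x)$ be the number of ones among the remaining $n'\ge n/2$ bits, and $|x|$ the total number of ones. Given numbers $\zeta_x\in(0,1)$, define

$$f(x)=\begin{cases}n+|x|+\zeta_x&\text{if }\ell(x)=n',\\ 1+\ell(x)+\zeta_x&\text{if }\ell(x)<n'\text{ and }x\in\mathcal C,\\ \hat F(\cdot,x)^{-1}(\zeta_x)&\text{otherwise.}\end{cases} \tag{7}$$

The integer part of $f$ is increased by at least one flip in the third case, by $n'-\ell(x)$ flips in the second, and by $n-|x|$ flips in the first. Hence the only local maximum is $(1,\dots,1)$. Summing waiting times bounds the expected time of the hill climber by $n+2n(1+\log n)$. This proves property 1 for any choice of the $\zeta_x$.

**Lemma 3.** *For large $m$, the $\zeta_x$ can be chosen so that $f$ is injective and $g_i=\bar g_i+O(n^{-5/2})$ for all $i$, uniformly on $[\delta,1-\delta]^n$.*

*Proof.* We compare $f$ with two noisy functions. The first one, $P$, is given by (7) with $\zeta_x$ uniform and drawn anew at each evaluation. The second one, $Q$, returns $1+\ell(x)+\zeta$ with probability $\vartheta$, where $\zeta$ is uniform, and otherwise a draw from $\hat F(\cdot,x)$. Let $\Delta_\delta$ be the set of $v\in\Delta$ with at most one coordinate outside $[\delta,1-\delta]$.

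*The field of $Q$.* In Lemma 1, values below 1 contribute $\bar g_i$. Above 1, $W_v$ is monotone with oscillation $O(\vartheta)$. Switching bit $i$ changes the distribution function of $\ell(x)+\zeta$ by at most the largest atom of a sum of $n'-1$ independent bits with means in $[\delta,1-\delta]$. This atom is $O(n^{-1/2})$ by Fourier inversion. As in Lemma 2, values above 1 thus contribute $O(\vartheta^2n^{-1/2})=O(n^{-5/2})$.

*From $Q$ to $P$.* Let $v\in\Delta_\delta$. The first case of (7) has exponentially small probability. The indicator of $\mathcal C$ is $\vartheta\sum_y(-1)^{y\cdot x}$, where $y$ runs over the dual code. For $y\ne0$, the term involves more than $n/8$ bits. Even after conditioning on a bounded number of bits, its mean is $O((1-2\delta)^{n/8})$.

Now $\hat F(u,x)$ is a combination of monomials of bounded degree whose coefficients have a bounded absolute sum. Hence the mean of $\mathbf 1_{x\notin\mathcal C}\hat F(u,x)$ is $(1-\vartheta)\hat F(u,v)$, and $\mu_v(\mathcal C)$ is $\vartheta$, up to exponentially small errors. Moreover, $\ell(x)$ is independent of the event $x\in\mathcal C$. The distribution functions of $P_v$ and $Q_v$ are therefore exponentially close.

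*From $P$ to $f$.* Draw the $\zeta_x$ once, independently and uniformly. Almost surely $f$ is injective. For fixed $v\in\Delta_\delta$ and $z$, the variable $\mu_v(f\le z)$ is a sum of independent terms, with mean $P_v(-\infty,z]$. Since $\sum_x\mu_v(x)^2\le(1-\delta)^{n-1}$, Hoeffding's inequality bounds the probability of a deviation larger than $n^{-3}$ by

$$2\exp\big(-2n^{-6}(1-\delta)^{1-n}\big).$$

Take a net of mesh $n^{-4}$ in $\Delta_\delta\times[0,2n+1]$, with $\exp(O(n\log n))$ points. With positive probability no such deviation occurs on the net. Moving every $v_i$ by $n^{-4}$ changes probabilities by at most $n^{-3}$. Distribution functions are monotone, and $P_v$ has density at most 2. So the deviation is $O(n^{-3})$ for all $v\in\Delta_\delta$ and all $z$. Lemma 2 concludes. ∎

### 3.5 Sign of the Liapunov Functions

For $0<r\le\delta$, consider the function $\psi(s)$ and the functions $\theta_i-\theta_{i'}-r$, where $i\ne i'$ lie in the same block. We denote any of these at most $n^2$ functions by $\chi$. Let $T$ be the set of $v\in\Omega$ where they are all nonpositive.

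On $T$, each coordinate is within $r$ of its block average, so $T$ is a compact subset of $[\delta,1-\delta]^n$. By (6) and Lemma 3,

$$m\,s_j'=\sum_{i\in\text{block }j}v_i(1-v_i)g_i=s_j(1-s_j)G_j(s)+O(r)+O(1/m).$$

We fix $r$ small. For large $m$, (5) then gives the estimate in property 2. By (3), the time derivative of $\psi(s)$ is at most a negative constant times $1/m$ where $\psi\ge-r_0$.

If $\theta_i-\theta_{i'}\ge r/2$, then $v_i-v_{i'}\ge\delta(1-\delta)r/2$. The derivative

$$(\theta_i-\theta_{i'})'=-(v_i-v_{i'})H_j(s)\,m^{-2}+O(m^{-5/2})$$

is then at most a negative constant times $m^{-2}$.

Put $r_1=\min(r_0,r/2)$. Every $\chi$ is less than $-r_1$ at the center, and for some $c_1>0$,

$$\nabla\chi\cdot\varphi\le-c_1n^{-2}\quad\text{on }T\cap\{\chi\ge-r_1\}. \tag{8}$$

Hence $T$ is a trap, which proves property 2.

For property 3 we use the exponential supermartingale of Hajek [9]. One iteration changes each coordinate, and each block average, by at most $\alpha$. Each $\chi$ is a fixed smooth function of a bounded number of these. From a point of $T$, it thus changes by at most $C\alpha$, with mean $\alpha\nabla\chi\cdot\varphi+O(\alpha^2)$. If $\alpha n^2$ is small, this mean is at most $-c_1\alpha/(2n^2)$ on the set in (8).

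Take $\lambda=c_2/(\alpha n^2)$ with $c_2$ small. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $e^{\lambda\chi}$ is a supermartingale as long as $v$ remains in that set.

Suppose that the first exit from $T$ makes $\chi$ positive. Just after the last earlier time with $\chi<-r_1$, we have $\chi\le-r_1/2$, and the process then stays in the set in (8) until the exit. For a given $\chi$ and a given starting time, optional stopping bounds the probability of this event by $e^{-\lambda r_1/2}$. A union bound gives the first assertion of property 3.

While $v\in T$, a sample is optimal with probability at most $(1-\delta)^n$. For $\alpha\le n^{-3}$, the optimum is therefore sampled within $t$ iterations with probability at most $n^2te^{-cn}+Nt(1-\delta)^n$. Theorem 2 follows. ∎

## 4 Simulation of Dynamical Systems

### 4.1 Statement and Notations

The next result is exact, and holds whether or not $w$ is concave. In particular it covers the cGA.

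**Theorem 3.** *Suppose that the weights are rational. Given a polynomial vector field $p$ on $\mathbf R^d$ with rational coefficients, one can compute a function $f$ and a rational embedding $\iota:\mathbf R^d\to\Omega$, sending 0 to the center, such that*

$$\varphi(\iota(z))=\lambda(z)\,D\iota(z)\,p(z)$$

*for a smooth, positive and bounded function $\lambda$.*

The solution started from the uniform distribution can thus be periodic, be dense in a torus, or follow a solution of the Lorenz equations.

Multiplying $w$ by a positive integer only rescales time, so we assume that $W$ has integer coefficients. A *dyadic* number is an element of $\mathbf Z[1/2]$.

### 4.2 From Thresholds to Functions

Let $0=F_0,F_1,\dots,F_K=1$ be polynomials in variables $s_j$. We call them *admissible* if there are multi-affine polynomials with dyadic coefficients, in one block of variables for each $s_j$, with two properties. They form a nondecreasing sequence from 0 to 1 at every vertex, and they reduce to the $F_k$ when all variables of each block $j$ equal $s_j$.

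For example, take increasing dyadic constants and add to the inner ones polynomials with small enough dyadic coefficients. The result is admissible: replace each power $s_j^k$ by a product of $k$ distinct variables.

**Lemma 4.** *From admissible thresholds one can compute a function $f$, on blocks of a common size $m$ and some extra bits, with the following property. The set where the coordinates of each block $j$ have a common value $s_j$, and the extra coordinates equal $1/2$, is invariant. On this set $\mu_v(f\le k)=F_k(s)$, and*

$$s_j'=s_j(1-s_j)\,G_j(s)/m,\qquad\text{where }\sum_jG_j\,ds_j=\Gamma[F].$$

*Proof.* Pad the blocks to a common size $m$, a power of 2. Average the multi-affine polynomials over the $m$ simultaneous cyclic shifts of the blocks. The resulting $\tilde F_k$ are still dyadic and ordered. On the stated set, $\tilde F_k=F_k$ and, by symmetry, $\partial_i\tilde F_k=\partial_jF_k/m$ for $i$ in block $j$.

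Let $2^\ell$ be a common denominator of their values at vertices. Add $\ell$ pairs of bits, and read the parities of the pairs as the binary digits of a number $\zeta\in[0,1)$. Set $f=k$ when $\tilde F_{k-1}(x)\le\zeta<\tilde F_k(x)$.

If all extra coordinates but one equal $1/2$, the parities are independent fair bits, and the thresholds of $f$ are the $\tilde F_k$. On the stated set, their derivatives in the extra coordinates therefore vanish. Now apply (2). ∎

### 4.3 Averaging over Bands

The form (2) is nonlinear in the thresholds. We reduce it to two terms by using many bands of three levels each. The proof combines Hausdorff's use of Gaussian quadrature in Waring's problem [11] with Prouhet's partition by digit sums [18].

**Lemma 5.** *Given $L$, one can compute positive integers $J,\sigma$ and integer linear maps $(X_l,Y_l)_{l\le L}\mapsto(X^j,Y^j)$, $0\le j<J$, with the following property. Let $w$ be any polynomial of degree less than $N$, let $h>0$, and let $X_l,Y_l$ be smooth functions. Put*

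$$\rho=\sum_l(X_l^2+Y_l^2),\qquad\varpi=\sum_l(X_l\,dY_l-Y_l\,dX_l),$$

$$E_{3j}=3jh,\qquad E_{3j+1}=(3j+1)h+X^j,\qquad E_{3j+2}=(3j+2)h+Y^j,$$

*and $E_{3J}=3Jh$. Then*

$$\sum_{k=1}^{3J}W(E_{k-1},E_k)\,d(E_k-E_{k-1})=A(\rho)\,\varpi+B(\rho)\,d\rho .$$

*Here $A$ and $B$ are polynomials with dyadic coefficients in $\rho$, $h$ and the coefficients of $W$. Moreover*

$$A(\rho)=\sigma^2\sum_j\int_0^1w'\big((1-t)E_{3j+1}+tE_{3j+2}\big)\,dt . \tag{9}$$

*Proof.* Take the Gauss quadrature with $N+1$ nodes for the standard normal law. Its weights are positive. Move the nodes slightly to rational positions, and solve the Vandermonde system for the moments of order $0,\dots,N$. The new weights are rational and still positive. Multiply the nodes by a common denominator $\sigma$. We obtain a law on the integers, with rational probabilities, whose moments up to order $N$ are those of a centered Gaussian of variance $\sigma^2$.

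A vector $(a_l,b_l)_{l\le L}$ of independent variables with this law is uniform on a finite list with repetitions, indexed by $0,\dots,\nu-1$. Let $J=\nu^N$. To each $j<J$ attach the vector whose index is the sum, modulo $\nu$, of the $N$ digits of $j$ in base $\nu$. Put

$$X^j=\sum_l(a_lX_l-b_lY_l),\qquad Y^j=\sum_l(b_lX_l+a_lY_l).$$

For uniform $j$, the index is uniform and independent of any $N-1$ digits. A power $j^k$ with $k<N$ is a sum of terms involving at most $N-1$ digits each. Consider a polynomial of degree less than $N$ in $j$ and at most $N$ in $(a,b)$. It follows that its sum over $j$ is unchanged if we replace $(a,b)$ by independent Gaussians and take expectations.

Band $j$ contributes $P\,dX^j+Q\,dY^j$, where

$$P=W(E_{3j},E_{3j+1})-W(E_{3j+1},E_{3j+2}),\qquad Q=W(E_{3j+1},E_{3j+2})-W(E_{3j+2},E_{3j+3}).$$

At a fixed point and on a fixed vector, this is such a polynomial. After the replacement, $X^j$ and $Y^j$ become independent centered Gaussians $X,Y$ of variance $\sigma^2\rho$, with

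$$\boldsymbol E(X\,dX)=\boldsymbol E(Y\,dY)=\tfrac12\sigma^2d\rho,\qquad\boldsymbol E(X\,dY)=-\boldsymbol E(Y\,dX)=\sigma^2\varpi .$$

Gaussian integration by parts gives

$$\boldsymbol E(P\,dX+Q\,dY)=\sigma^2\boldsymbol E(Q_X-P_Y)\,\varpi+\tfrac12\sigma^2\boldsymbol E(P_X+Q_Y)\,d\rho .$$

The moments of $(X,Y)$ are integer multiples of powers of $\rho$, so summing over $j$ gives polynomials $A$ and $B$ as stated. Finally, $Q_X-P_Y$ is the integral in (9), and the replacement used backwards proves (9). ∎

### 4.4 Proof of Theorem 3

We send $\mathbf R^d$ into a product of circles by stereographic projection, a device used for polynomial equations in [6]. Set

$$\xi_j=\frac{z_j}{1+z_j^2},\qquad\xi_{d+j}=\frac{z_j^2}{1+z_j^2},\qquad s_i=\frac12+\frac{\xi_i}4 ,$$

and let $M\subset(0,1)^{2d}$ be the image. Integer polynomials in $\xi$ are integer polynomials in $s$.

Let $\dot s_i$ be the derivative of $s_i$ along $p$. It is a rational polynomial in the quantities $z_j=\xi_j/(1-\xi_{d+j})$ and $(1+z_j^2)^{-1}=1-\xi_{d+j}$. For a suitable positive integer $C$, put

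$$\lambda_0=C\prod_j(1-\xi_{d+j})^C\prod_is_i(1-s_i).$$

Then there are integer polynomials $\eta_i(\xi)$ with $s_i(1-s_i)\eta_i=\lambda_0\dot s_i$ on $M$. By Lemma 4, it suffices to make $\Gamma$ a positive constant multiple of $\eta=\sum_i\eta_i\,d\xi_i$ at the points of $M$. This identity must hold on all vectors, tangent to $M$ or not.

We first express $2\eta$ as a form $\varpi$ with $\rho$ constant on $M$, in the spirit of the universal connections of [16]. Call a finite family of integer polynomials in $\xi$ *spherical* if the sum of its squares is constant on $M$. The families $(1)$ and $(\xi_j,\xi_j,\xi_{d+j},1-\xi_{d+j})$ are spherical. If $(q_k)$ and $(\tilde q_l)$ are spherical, so are their union, the family of all $q_k\tilde q_l$, and the family of all $q_k\pm\tilde q_l$. Hence every finite family of integer polynomials can be effectively completed to a spherical one.

Take as pairs $(X_l,Y_l)$ the pairs $(\eta_i,\xi_i)$ and the pair $(1,\sum_i\eta_i\xi_i)$. They give $\varpi=2\eta$. Add pairs $(q,0)$, which do not change $\varpi$, so that $\rho$ equals a constant $\rho_0$ on $M$. Evaluation at $\xi=0$ shows that $\rho_0$ is an integer.

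Let $h$ be a power of $1/2$ with $(3J+2)h<1$. Apply Lemma 5 to the pairs $(\epsilon X_l,\epsilon Y_l)$, and append the thresholds

$$E_{3J+1}=(3J+1)h+\kappa(\rho-\rho_0),\qquad E_{3J+2}=(3J+2)h,\qquad E_{3J+3}=1 .$$

At points of $M$, the three new levels contribute $-D\kappa\,d\rho$, where

$$D=W\big((3J+1)h,(3J+2)h\big)-W\big(3Jh,(3J+1)h\big)>0 .$$

For a dyadic $\epsilon_0>0$, choose

$$\epsilon=\epsilon_0D,\qquad\kappa=\epsilon_0^2\,D\,B(\epsilon^2\rho_0). \tag{10}$$

The terms in $d\rho$ cancel, and $\Gamma[E]=2\epsilon^2A(\epsilon^2\rho_0)\,\eta$ at points of $M$.

All coefficients are dyadic, so the thresholds are admissible for small $\epsilon_0$. Then $A>0$ by (9). On $M$, Lemma 4 gives $s'=(8\epsilon^2A/m)\,\lambda_0\,\dot s$. We let $\iota(z)$ be the vector with block values $s$ and extra coordinates $1/2$. ∎

## 5 Convergence to the Global Optimum

By Theorem 1 of [5], a distribution is optimal exactly when it gives mass 1 to $U$. We therefore say that a solution converges to the global optimum if $\mu_{v(t)}(U)\to1$.

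**Theorem 4.** *Fix any rule with rational weights. No algorithm, given $n$ and the table of an integer-valued function $f$, decides whether the solution started at the center converges to the global optimum. This remains true under the promise that otherwise $\mu_{v(t)}(U)\le\mu_{v(0)}(U)\le1/2$ for all $t\ge0$.*

*Proof.* We use a theorem of Laczkovich [14], which refines one of Richardson. In the ring of functions on $\mathbf R$ generated by the integers, $x$, $\sin x^k$ and $\sin(x\sin x^k)$ for $k\ge1$, it is undecidable whether a given function $\Theta$ takes a positive value.

*A polynomial system.* Consider the components of solutions on $[0,\infty)$ of polynomial systems with integer coefficients and integer initial values. This class contains the integers, $t$ and $1/(1+t)$. By adjoining variables, it is effectively closed under sums, products and integration from 0. It is also closed under $g\mapsto e^g,\sin g,\cos g$ when $g(0)=0$. It therefore contains

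$$z_1(\tau)=\int_0^\tau\frac{\exp\big(t\,\Theta(t\sin t)\big)}{(1+t)^2}\,dt .$$

After a translation, $z_1$ is the first component of the solution of a system $z'=p(z)$ with $z(0)=0$.

If $\Theta\le0$, then $0\le z_1<1$. Otherwise $\Theta\ge b$ on an interval of length $b$, for some $b>0$. The function $t\sin t$ crosses this interval in every late period, at speed at most $1+t$, so $z_1\to\infty$. With the notations of Section 4.4, put $R=8\xi_{d+1}-5$. Along the solution, $R\le-1$ forever in the first case, and $R\ge1$ from some time on in the second.

*An exit variable.* We add a variable $y$, which is pushed in the direction of the sign of $R$ and controls the mass of a new top level. Let $\delta\in(0,1]$ be dyadic. To the pairs of Section 4.4, add $(R,\delta y)$ and $(1,\delta Ry)$. Complete with pairs $(q,0)$ and $(\delta yq,0)$, using spherical families, so that

$$\varpi=2\eta+2\delta R\,dy,\qquad\rho=\bar\rho(y):=\rho_0+\rho_1\delta^2y^2\ \text{ for }s\in M,$$

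with integers $\rho_0,\rho_1$ independent of $\delta$.

Let $u\in[0,1]$ be a parameter. Construct thresholds $E_k$ as in Section 4.4, with $\bar\rho(y)$ in place of $\rho_0$, and with the weight polynomial $w_u(t)=u\,w(ut)$. Its averages are $W_u(a,b)=uW(ua,ub)$. The quantities $D,A,B$, and $\epsilon,\kappa$ defined by (10), are now dyadic polynomials in $(u,y)$.

Each $E_k$ is a constant plus a polynomial in $(s,y,u)$ whose coefficients are $O(\epsilon_0)$, uniformly in $\delta$. We take $\epsilon_0$ so small that their absolute sum is less than $h/2$. Then $D$ and $A$ have positive lower bounds, independent of $\delta$, whenever $u$ is bounded away from 0.

For an integer $r\ge1$, we finally set

$$u=1-y^r,\qquad F_k=uE_k\ \ (k\le3J+3),\qquad F_{3J+4}=1 .$$

These thresholds are admissible. Indeed, replace each occurrence of $s_i$ or $y$ by a new variable of its block. Replace each occurrence of $u$ by one minus a product of $r$ new variables of the block of $y$, using the same ones for the leading factor $u$ of every $F_k$. At vertices all these factors are 0 or 1, so the order is preserved. Lemma 4 gives a function $f$ with $\mu_v(U)=y^r$ on the invariant set.

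*The equations.* We have $\sum_kW(uE_{k-1},uE_k)(E_k-E_{k-1})=W(0,u)$. Substitution in (2) gives

$$\Gamma[F]=\sum_kW_u(E_{k-1},E_k)\,d(E_k-E_{k-1})+\big(W(u,1)-W(0,u)\big)\,d(y^r).$$

Lemma 5 is a pointwise identity, so it applies at each point with the value of $u$ at that point. For $s\in M$, the bands contribute $\epsilon^2A\varpi+B\,d(\epsilon^2\rho)$. The three appended levels contribute $-\epsilon^2B\,d(\rho-\bar\rho)$. Hence

$$\Gamma[F]=2\epsilon^2A\,\eta+G\,dy,\qquad G=2\delta\epsilon^2(AR+\delta\rho_1By)+\Pi\,r\,y^{r-1},$$

where

$$\Pi=W(u,1)-W(0,u)-2\epsilon_0^2\,D\,\frac{dD}{du}\,B\,\bar\rho .$$

By uniqueness, along the solution started at the center, $s$ is the point of $M$ corresponding to $z(\tau(t))$, where

$$\tau'=8\epsilon^2A\lambda_0/m,\qquad y'=y(1-y)G/m,\qquad\tau(0)=0,\quad y(0)=1/2 .$$

*Choice of the constants.* Since $w$ is strictly increasing, $W(u,1)-W(0,u)$ is positive on $[0,1]$. We fix $\epsilon_0$ so that $0<\Pi_1\le\Pi\le\Pi_2$, with bounds independent of $\delta$ and $r$.

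Next we fix $\delta$ so small that the first term of $G$ has two properties, whatever $r$. Its absolute value is always at most $\Pi_1/4$. When $u\ge1/2$ and $|R|\ge1$, it has the sign of $R$ and an absolute value at least some $\gamma>0$.

Last, we fix $r$ with $\Pi_2r2^{1-r}<\gamma$. All these choices are effective. When $u\le1/2$ we have $ry^{r-1}\ge1/2$, so $G\ge\Pi_1/4$. In summary:

- if $R\le-1$ and $y=1/2$, then $G<0$;
- if $R\ge1$, then $G\ge\min(\gamma,\Pi_1/4)$ for every $y$.

*The two cases.* If $\Theta\le0$, then $y$ never exceeds $1/2$, so $\mu_{v(t)}(U)\le2^{-r}=\mu_{v(0)}(U)$.

Suppose now that $\Theta$ takes a positive value but $y$ does not tend to 1. Since $y'$ is bounded, $u$ is bounded away from 0 on a set of times of infinite measure, and so is $\epsilon^2A$. As $\lambda_0$ has a positive lower bound on bounded ranges of $\tau$, it follows that $\tau\to\infty$. Then $R\ge1$ from some time on, so $G$ has a positive lower bound and $y\to1$, a contradiction.

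Thus $\mu_{v(t)}(U)\to1$ if and only if $\Theta$ takes a positive value. ∎

## 6 Other Issues

Section 3.6 uses only the estimates on the mean field and the bound $\alpha$ on the steps. The trap is therefore also invariant under the map $v\mapsto v+\alpha\varphi(v)$ for $\alpha\le cn^{-2}$. For $N\ge3$, the discrete system of [8] can thus fail to reach the optimum of a unimodal function. Margins $1/n$ and $1-1/n$ do not help, since they are inactive on $T$. Convergence does hold on linear functions [13].

The same estimates apply to Boltzmann selection within a sample of size $N\ge3$, as in [5], at any fixed $\beta>0$. When our injective function is multiplied by a large constant, that update tends uniformly to the selection of the best of $N$.

The functions of Theorems 3 and 4 have ties, and we do not claim that their invariant sets attract nearby solutions. The convergence statement of [19] fails for injective functions for a simpler reason. The function $4(x_1\oplus x_2)+2(x_2\oplus x_3)+(x_1\oplus x_2\oplus x_3)$ takes each value $0,\dots,7$ once and is uncorrelated with each bit. The center is then a singular point whenever $w$ is affine.

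Our results are for a fixed sample size. They do not settle the decidability of convergence for the idealized gradient systems of [5]. Theorem 2 does not cover large learning rates, and its function is obtained by a probabilistic argument.

## 7 Conclusion

Ranking a finite sample changes the nature of selection learning. The curvature of one polynomial decides whether the dynamics can be trapped inside the box. Every rule which discards at least the two worst strings can be trapped, even on a unimodal function that is easy for hill climbing, and the escape time is then at least exponential in the inverse learning rate. For every rule with rational weights, the dynamics contains all rational polynomial flows, and convergence to the global optimum admits no computable criterion. Exact criteria must therefore be sought for restricted classes of functions, or for the limit of infinite samples.
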